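# Sharp Gaussian Approximation for Bayesian Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of the normal approximation to the value function of a Bayesian risk Markov decision process (BRMDP). Wang and Zhou (2025) proved that, for a fixed policy and a fixed model, this value function is asymptotically normal. We replace their limit theorem by a finite-sample coupling: the optimal Bayesian risk value function equals the optimal value function of the true MDP with independent Gaussian perturbations of its rewards, up to a remainder. For CVaR at level $\alpha$, a Dirichlet prior of mass $m$, and at least $n$ observations per state-action pair, the remainder is at most
$$
C\,\frac{m+\log\frac1{1-\alpha}+\log\frac{2|\mathcal S||\mathcal A|}{\delta}}{(1-\gamma)^2\,n}
$$
with probability $1-\delta$, where $C$ is universal. The result needs no unique optimal policy, no action gap, and no lower bound on variances. We prove a matching lower bound for $m\ge2$, and we show that a deterministic recentering removes the term $m$. We also give a version that holds at all times under adaptive data collection, and we identify the limit law when optimal actions are tied.

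## 1. Introduction

A reinforcement learning (RL) agent plans in a model estimated from finitely many observations, and it has to decide how much to trust that model. The Bayesian risk formulation places a posterior on the unknown parameters and applies a risk measure, such as the Conditional Value at Risk (CVaR), to the resulting random objective. It was introduced for static problems by Zhou and Xie (2015) and Wu et al. (2018). Its sequential version is the Bayesian risk MDP (BRMDP) of Lin et al. (2022) and Wang and Zhou (2023).

The statistical meaning of BRMDP was established by Wang and Zhou (2025, Theorem 1). For a fixed policy $\pi$ and $N$ observations, they showed that $\sqrt N(V^{\psi,\pi}-V^\pi)$ converges to a normal law with nonpositive mean. Here $V^{\psi,\pi}$ is the Bayesian risk value function and $V^\pi$ is the true one. Song et al. (2026) proved the corresponding theorem for posterior quantiles, with data from a single on-policy trajectory.

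These theorems leave three questions open. First, they give no rate, so they do not say how much data is needed when the state space is large, the horizon is long, or the risk level is close to one. Second, they concern a fixed policy, whereas an agent optimizes the policy against the same data. Third, they do not give bounds along an online run in which the behavior policy changes. This paper addresses all three.

Our contributions are the following.

1. We couple the optimal Bayesian risk value function with the optimal value function of an MDP with Gaussian rewards (Theorem 1). The bound holds for every sample size and has a universal constant. It covers CVaR, quantiles, and mixtures of quantiles.

2. We show that for CVaR the remainder is of optimal order in all parameters at once (Theorem 2). Under the uniform prior, the normal approximation of Wang and Zhou (2025) is valid uniformly over models, at the natural worst-case scale, exactly when $n(1-\gamma)\gg(|\mathcal S|+\log\frac1{1-\alpha})^2$ (Corollary 3). After recentering, the same condition with $\log|\mathcal S|$ in place of $|\mathcal S|$ is sufficient.

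3. We extend the coupling to arbitrary adaptive data collection, simultaneously over all times and risk levels (Theorem 4). This gives the limit law of the optimal value when optimal actions are tied (Corollary 5). The limit can have a positive mean at every risk level, so the pessimism found for a fixed policy need not survive optimization.

### Related Work

For the risk-neutral plug-in estimator, error bounds of order $(1-\gamma)^{-3/2}n^{-1/2}$ were developed by Azar et al. (2013), Agarwal et al. (2020), Li et al. (2024), and Zurek and Chen (2024). Zurek and Chen (2026) obtained the sharp logarithmic factor. These results bound the size of the error, whereas we bound what remains after its Gaussian part is subtracted. Risk-neutral limit laws with several optimal policies appear in Zhu et al. (2019) and Chen et al. (2026), and Liu (2026) gives Gaussian approximation rates for averaged Q-learning. Lobo et al. (2023) bound the performance loss of the posterior quantile Bellman operator. Gaussian approximations of Dirichlet weighted sums were studied by Ray and van der Vaart (2020) and Belomestny et al. (2023).

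The closest works are Wang and Zhou (2025) and Song et al. (2026). Our results imply both of their limit theorems and go further in four respects: (a) the bounds are non-asymptotic and come with lower bounds; (b) they apply to the optimal value function; (c) all model parameters and the risk level may vary with the sample size; (d) the data may be collected by any algorithm.

The proofs use several known ideas. These are the total variance argument of Azar et al. (2013), the absorbing-state construction of Agarwal et al. (2020), the offset symmetrization of Liang et al. (2015), and quantile coupling (Komlós et al., 1975; Carter and Pollard, 2004). We avoid the logarithmic cost of the absorbing-state construction by working with Bellman residuals. Zurek and Chen (2026) earlier removed such logarithms from first-order bounds by Bellman residual bracketing, and we claim no priority for that step.

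## 2. Bayesian Risk-Averse Formulation

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite state and action spaces, known rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Each state has a nonempty set $\mathcal A(s)\subseteq\mathcal A$ of admissible actions, and $d\le|\mathcal S||\mathcal A|$ is the number of admissible pairs.

For a probability vector $p$ and a function $f$ on $\mathcal S$, write $pf=\sum_{s}p(s)f(s)$ and $\sigma_p(f)^2=pf^2-(pf)^2$. The norm $\|\cdot\|$ is the supremum norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $C,c$ denote positive universal constants that may change from line to line, and $O(\cdot)$ hides only such constants.

For a kernel $Q$ and arbitrary real rewards $r'$, let
$$
\mathcal V(Q,r')=\max_\pi\,(I-\gamma Q^\pi)^{-1}r'^{\,\pi}
$$
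be the optimal value function. The maximum is componentwise over deterministic stationary policies, and the superscript $\pi$ selects the pairs $(s,\pi(s))$. The true optimal value function is $V^*=\mathcal V(P,r)$.

The prior on $P_{s,a}$ is Dirichlet with parameter $\psi^0_{s,a}\ge0$ and mass $m_{s,a}=\sum_{s'}\psi^0_{s,a}(s')\le m$. A zero parameter means that the corresponding coordinate is zero. The uniform prior has $m=|\mathcal S|$. After $N_{s,a}\ge1$ transitions with empirical distribution $\widehat P_{s,a}$, the posterior parameter is $\psi_{s,a}=\psi^0_{s,a}+N_{s,a}\widehat P_{s,a}$. Let $n=\min_{s,a}N_{s,a}$.

Let $\operatorname{VaR}_u(X)=\inf\{x:\mathbb P(X\le x)\ge u\}$. For a probability measure $\mu$ on $(0,1)$, define
$$
\rho(X)=\int\operatorname{VaR}_u(X)\,\mu(du),\qquad
\kappa=-\int\Phi^{-1}d\mu,\qquad
K=1+\int(\Phi^{-1})^2d\mu .
$$
We assume $K<\infty$, and note that $\kappa^2\le K$. A point mass $\mu$ gives a quantile. The uniform law on $(0,1-\alpha)$ gives the left-tail $\operatorname{CVaR}_\alpha$ for $\alpha\in[0,1)$, and then
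$$
\kappa=\frac{\phi(\Phi^{-1}(\alpha))}{1-\alpha},\qquad K\le3+4L,\qquad L:=\log\frac1{1-\alpha}. \tag{1}
$$
The bound on $K$ holds because Jensen's inequality gives $e^{(K-1)/4}\le\sqrt2/(1-\alpha)$.

Write $\rho_{s,a}(f)=\rho(pf)$ with $p\sim\operatorname{Dirichlet}(\psi_{s,a})$. The Bayesian risk Bellman operator is
$$
\mathcal T^\psi f(s)=\max_{a\in\mathcal A(s)}\{r(s,a)+\gamma\rho_{s,a}(f)\}.
$$
It is monotone and satisfies $\mathcal T^\psi(f+b)=\mathcal T^\psi f+\gamma b$ for constants $b$. It is therefore a $\gamma$-contraction, and its fixed point $V^{\psi,*}$ lies in $[0,H]^{\mathcal S}$.

Policy evaluation is the special case $\mathcal A(s)=\{\pi(s)\}$. In that case $V^{\psi,*}=V^{\psi,\pi}$, $V^*=V^\pi$, and $d=|\mathcal S|$.

## 3. Gaussian Approximation of BRMDP

We begin with a data set whose size is fixed in advance. Adaptive collection is treated in Section 4.

**Assumption 1.** The counts $N_{s,a}\ge1$ are deterministic. The observed next states are independent, and those of the pair $(s,a)$ have law $P_{s,a}$.

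Let $\sigma_{s,a}=\sigma_{P_{s,a}}(V^*)$. For a vector $Z=(Z_{s,a})$, define
$$
g(s,a)=\frac{\gamma\,\sigma_{s,a}\,(Z_{s,a}-\kappa)}{\sqrt{N_{s,a}}},\qquad W=\mathcal V(P,r+g). \tag{2}
$$
We also use a recentered version. Let
$$
\lambda_{s,a}=\frac{N_{s,a}}{N_{s,a}+m_{s,a}},\qquad
\widetilde P_{s,a}=\frac{N_{s,a}P_{s,a}+\psi^0_{s,a}}{N_{s,a}+m_{s,a}},\qquad
\widetilde V=\mathcal V(\widetilde P,r).
$$
The kernel $\widetilde P$ is the expectation of the posterior mean, so it is deterministic. Omitting the subscripts $(s,a)$, put
$$
\widetilde g=\frac{\gamma}{\sqrt N}\Big(\lambda\,\sigma_{P}(\widetilde V)\,Z-\kappa\sqrt\lambda\,\sigma_{\widetilde P}(\widetilde V)\Big),\qquad
\widetilde W=\mathcal V(\widetilde P,r+\widetilde g). \tag{3}
$$

**Theorem 1 (Gaussian approximation for BRMDP).** *Suppose Assumption 1 holds. For each of the following statements there is a vector $Z\sim\mathcal N(0,I_d)$, defined on an extension of the probability space, for which the statement holds for every $\delta\in(0,1)$.*

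*(a) With probability at least $1-\delta$,*
$$
\|V^{\psi,*}-W\|\le C\,\frac{m+K+\log(d/\delta)}{(1-\gamma)^2\,n}.
$$

*(b) With probability at least $1-\delta$,*
$$
\|V^{\psi,*}-\widetilde W\|\le C\,\frac{K+\log(d/\delta)}{(1-\gamma)^2\,n}.
$$

For a fixed policy, $W$ and $\widetilde W$ are Gaussian vectors. With CVaR and the uniform prior, part (a) says that with probability at least $1-\delta$,
$$
V^{\psi,\pi}=V^\pi+\gamma(I-\gamma P^\pi)^{-1}\left(\frac{\sigma_{s,\pi(s)}(Z_s-\kappa)}{\sqrt{N_{s,\pi(s)}}}\right)_{s\in\mathcal S}+\mathcal R,
\qquad
\|\mathcal R\|\le C\,\frac{|\mathcal S|+\log\frac1{(1-\alpha)\delta}}{(1-\gamma)^2n}.
$$
Suppose $N_{s,\pi(s)}/N\to\bar n_s>0$. Subtracting $V^\pi$ and multiplying by $\sqrt N(I-\gamma P^\pi)$ gives the limit in Theorem 1 of Wang and Zhou (2025). Their remainder $o_p(N^{-1/2})$ is thus improved to order $N^{-1}$, with exponential tails.

**Proof Outline of Theorem 1.** The complete proof is in Appendix B.1. Write $U=V^{\psi,*}$ and $\Delta=U-V^*$.

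First, $U$ is exactly the optimal value of the true MDP with rewards $r+e$, where $e(s,a)=\gamma(\rho_{s,a}(U)-P_{s,a}U)$. It therefore suffices to compare $e$ with $g$.

Second, we prove the pointwise bound
$$
|e-g|(s,a)\le \frac{CH(m+K+\log(d/\delta))}{n}+\frac1{28H}\sum_{s'}P_{s,a}(s')\big(\Delta(s)-\gamma\Delta(s')\big)^2 .
$$
The posterior is handled by a dimension-free quantile inequality. The dependence of $\Delta$ on the data is handled by freezing the value at $s$. The residual $\Delta(s)-\gamma\Delta(\cdot)$ is monotone in the frozen value, so it ranges over a totally ordered family of functions, and uniform concentration over such a family costs only a constant.

Third, the discounted sum of the squared residuals telescopes. It is bounded by the square of the first-order error, with no further factor of $H$. This yields the order $H^2/n$. Part (b) is the same argument with $\widetilde P$ in place of $P$. ∎

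The next theorem shows that the bound in part (a) cannot be improved.

**Theorem 2 (Lower bounds).** *Let $|\mathcal S|\ge2$, $\mathcal A(s)=\mathcal A$, $\gamma\ge\frac12$, and $\rho=\operatorname{CVaR}_\alpha$. Suppose Assumption 1 holds with all counts equal to $n$, and let $\psi^0_{s,a}(s')=m/|\mathcal S|$ with $m\ge2$. The following bounds hold for every coupling of the data with $Z\sim\mathcal N(0,I_d)$.*

*(a) There is an MDP for which $\|V^{\psi,*}-W\|\ge\frac1{48}\min\{H,\,H^2(m+L)/n\}$ almost surely.*

*(b) Let $\delta\le\frac12$, $\ell=m+L+\log(d/\delta)$, and $n\ge H\ell$. There is an MDP for which $\|V^{\psi,*}-W\|\ge cH^2\ell/n$ with probability greater than $\delta$.*

*(c) For two states and one action, there is an MDP depending only on $\gamma$ in which one coordinate of $W$ has standard deviation of order $H^{3/2}/\sqrt n$. For this MDP and every $n\ge H$, we have $\|V^{\psi,*}-W\|\ge cH^2/n$ with probability at least $\frac12$. This remains true after any deterministic shift of $W$.*

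The condition $n\ge H\ell$ says that $H^2\ell/n$ does not exceed the range $H$ of the value function. Thus part (b) matches Theorem 1(a) throughout the informative regime. The example for part (a) has deterministic transitions. Part (c) shows that the order $H^2/n$ is also unavoidable in a fixed model with a nondegenerate limit.

By Lemma B.4 below and Theorem 2(c), the worst-case scale of the Gaussian fluctuation is $H^{3/2}/\sqrt n$, apart from logarithmic factors. At this scale we obtain the exact sample size required by the normal approximation.

**Corollary 3 (Sample size threshold).** *Consider a fixed policy, $\operatorname{CVaR}_\alpha$, and the uniform prior. Let $|\mathcal S|\ge2$ and $\gamma\ge\frac12$, and suppose Assumption 1 holds with all counts equal to $n\ge H$. Let $\mathcal D$ be the supremum over $(P,r)$ of the 1-Wasserstein distance, in the norm $\|\cdot\|$, between the laws of $\sqrt nH^{-3/2}V^{\psi,\pi}$ and $\sqrt nH^{-3/2}W$. Then*
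$$
c\min\{1,\vartheta\}\le\mathcal D\le C\vartheta,\qquad
\vartheta=\frac{|\mathcal S|+\log\frac1{1-\alpha}}{\sqrt{(1-\gamma)n}} .
$$
*With $\widetilde W$ in place of $W$, the upper bound holds with $\log|\mathcal S|$ in place of $|\mathcal S|$.*

*Proof.* For the upper bounds, integrate the tail bounds of Theorem 1 and use (1). The lower bound is Theorem 2(a) with $m=|\mathcal S|$. ∎

The polynomial dependence on $|\mathcal S|$ therefore comes from the deterministic shrinkage toward the prior.

## 4. Online Gaussian Approximation of BRMDP

In online RL the counts depend on past observations, and the agent may change its risk level as it learns. The following standard representation covers every such algorithm, whether it follows a single trajectory or uses resets.

**Assumption 2.** The variables $\xi^i_{s,a}\sim P_{s,a}$, indexed by admissible pairs and $i\ge1$, are independent. The $i$-th visit to $(s,a)$ reveals the next state $\xi^i_{s,a}$. The rule that selects the pairs is arbitrary.

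**Theorem 4 (Online Gaussian approximation).** *Suppose Assumption 2 holds. On an extension of the probability space there are independent standard normal variables $\zeta^i_{s,a}$ with the following property. Define $W$ by (2) with*
$$
Z_{s,a}=N_{s,a}^{-1/2}\sum_{i\le N_{s,a}}\zeta^i_{s,a}.
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|V^{\psi,*}-W\|\le C\,\frac{|\mathcal S|+m+K+\log(dn/\delta)}{(1-\gamma)^2\,n}
$$
*simultaneously for all count vectors with $n\ge1$, all Dirichlet priors, and all $\mu$ with $K<\infty$.*

Under the uniform prior, uniformity over times and risk levels costs only the additive term $\log n$. The proof is in Appendix B.3.

We now let the total number $N$ of observations tend to infinity. Let $\mathcal A^*(s)$ be the set of optimal actions of the true MDP at $s$, and let $\Pi^*$ be the set of policies that use only these actions.

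**Corollary 5 (Weak convergence of the optimal value).** *Fix the MDP, the prior, and $\mu$, and suppose Assumption 2 holds. Assume that, in probability, $N_{s,a}/N\to\bar n_{s,a}>0$ for $a\in\mathcal A^*(s)$ and $N_{s,a}\to\infty$ for the other admissible pairs, where the $\bar n_{s,a}$ are constants. Then, with $Z$ a standard normal vector,*
$$
\sqrt N\,(V^{\psi,*}-V^*)\Rightarrow
\max_{\pi\in\Pi^*}\ \gamma(I-\gamma P^\pi)^{-1}\left(\frac{\sigma_{s,\pi(s)}(Z_{s,\pi(s)}-\kappa)}{\sqrt{\bar n_{s,\pi(s)}}}\right)_{s\in\mathcal S}.
$$

With one admissible action per state, this contains the limit theorems of Wang and Zhou (2025) and Song et al. (2026).

Ties can reverse the sign of the bias. Take three absorbing states with rewards $0,\frac12,1$, and an initial state $s_0$ with two actions of reward zero. Action $a_1$ leads to the middle state, and action $a_2$ leads to each of the other two with probability $\frac12$. Both actions are optimal, and the limit at $s_0$ is
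$$
\frac{\gamma H}{2\sqrt{\bar n_{s_0,a_2}}}\,\max\{Z_{s_0,a_2}-\kappa,\,0\}.
$$
This variable is nonnegative and has a positive mean for every $\alpha<1$.

## 5. Conclusion

Solving a BRMDP is equivalent, up to a remainder of order $(1-\gamma)^{-2}n^{-1}$, to solving the true MDP with Gaussian rewards whose means are shifted by the risk attitude. For fixed counts and CVaR, we determined the worst-case order of this remainder in the prior mass, the risk level, the number of state-action pairs, and the confidence level. For adaptive data, our bound has the additional terms $\log n$ and $|\mathcal S|$. The latter is absorbed by the mass of the uniform prior. We do not claim that these two terms are optimal in general.

## Appendix A. Known Results Used in the Proofs

Besides the Berry–Esseen and Bernstein inequalities for independent summands, we use three results.

**(A1) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $B\subset\mathbb R^N$ contain $0$ and lie in the Euclidean ball of radius $b$ about $0$. Let $\mathcal N(\epsilon)$ be its covering numbers, and let $\varepsilon_i$ be independent uniform signs. For $v\ge0$, with probability at least $1-2e^{-v^2}$,
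$$
\sup_{y\in B}\Big|\sum_i\varepsilon_iy_i\Big|\le C\Big(\int_0^b\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+bv\Big).
$$

**(A2) Multinomial concentration** (Agrawal, 2020). If $\widehat P$ is the empirical distribution of $k$ independent draws from a law $P$ on $\mathcal S$, then $\mathbb E\,e^{t\,\mathrm{KL}(\widehat P\|P)}\le(1-t/k)^{-(|\mathcal S|-1)}$ for $0\le t<k$.

**(A3) Strong approximation** (Sakhanenko, 1984; see Zaitsev, 2013). Let $Y_1,\dots,Y_k$ be independent and centered, with $\beta\,\mathbb E|Y_i|^3e^{\beta|Y_i|}\le\mathbb EY_i^2$ for some $\beta>0$ and all $i$. They can be coupled with independent centered normal variables $Y_i'$ of the same variances so that
$$
\mathbb E\exp\Big(c\beta\max_{j\le k}\Big|\sum_{i\le j}(Y_i-Y_i')\Big|\Big)\le1+\beta\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}.
$$
If $|Y_i|\le1$, one may take $\beta=\frac12$.

## Appendix B. Technical Proofs

### B.1 Proof of Theorem 1

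We call $q$ a *$u$-quantile* of $X$ if $\mathbb P(X<q)\le u\le\mathbb P(X\le q)$. The first lemma is a quantile inequality of classical type. We include its proof because we need a universal constant for all $z$ and all variances.

**Lemma B.1.** *Let $X$ have variance $\sigma^2$ and be one of the following:*

*(i) a finite sum of independent centered variables with values in $[-1,1]$;*

*(ii) a finite sum $\sum_ic_i(Y_i-a_i)$ with independent $Y_i\sim\operatorname{Gamma}(a_i,1)$ and $|c_i|\le1$.*

*Then for every $z\in\mathbb R$, every $\Phi(z)$-quantile $q$ of $X$ satisfies $|q-\sigma z|\le C(1+z^2)$.*

*Proof.* We may assume $\sigma>0$. Replacing $X$ by $-X$ if necessary, we may also assume $z\ge0$. For $|t|\le\frac12$, let $\Lambda(t)=\log\mathbb Ee^{tX}$, $\sigma_t^2=\Lambda''(t)$, and $d\mathbb P_t=e^{tX-\Lambda(t)}d\mathbb P$. We claim that
$$
|\Lambda'''(t)|\le4\Lambda''(t),\qquad
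\sup_y\big|\mathbb P_t(X-\Lambda'(t)\le\sigma_ty)-\Phi(y)\big|\le C/\sigma_t. \tag{4}
$$
In case (i), the summands remain independent under $\mathbb P_t$, and each third absolute central moment is at most twice the variance. This and the Berry–Esseen inequality give (4).

In case (ii), the law of $X$ under $\mathbb P_t$ is a translate of the law of $\sum c_i'Y_i$, where $c_i'=c_i/(1-tc_i)\in[-2,2]$. Its third cumulant is $2\sum a_ic_i'^3$, which gives the first bound. Split each $Y_i$ into $k$ independent $\operatorname{Gamma}(a_i/k,1)$ variables. As $k\to\infty$, the sum of their third absolute central moments has upper limit at most $2a_i$. The Berry–Esseen inequality then gives the second bound.

Integrating the first bound in (4) gives $\sigma_t/\sigma\in[e^{-2|t|},e^{2|t|}]$, and hence
$$
\Lambda'(t)=\sigma^2t+O(\sigma^2t^2),\qquad\Lambda(t)=\tfrac12\sigma^2t^2+O(\sigma^2|t|^3).
$$
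For $0\le y\le\sigma/2$, put
$$
t=y/\sigma,\qquad b=t\sigma_t=y+O(y^2/\sigma),\qquad x(y)=\Lambda'(t)=\sigma y+O(y^2).
$$
The function $v\mapsto e^{-bv}\mathbf 1\{v>0\}$ has total variation at most $2$. A change of measure and (4) therefore give
$$
\mathbb P(X>x(y))=e^{\Lambda(t)-t\Lambda'(t)}\big(e^{b^2/2}\bar\Phi(b)+O(1/\sigma)\big).
$$
Here $\Lambda(t)-t\Lambda'(t)+b^2/2=O(y^3/\sigma)$. The hazard rate $\phi(y)/\bar\Phi(y)$ lies between $c(2+y)$ and $C(2+y)$ for $y\ge-1$. It follows that $e^{b^2/2}\bar\Phi(b)\ge c/(2+y)$ and $|\log\bar\Phi(b)-\log\bar\Phi(y)|\le C(2+y)^3/\sigma$. Consequently there are universal constants $c_1,C_1$ such that
$$
\big|\log\mathbb P(X>x(y))-\log\bar\Phi(y)\big|\le C_1(2+y)^3/\sigma\qquad\text{if }2+y\le c_1\sigma. \tag{5}
$$
For $-1\le y<0$, set $x(y)=\sigma y$. Then (5) still holds, by (4) at $t=0$.

Let $h=C_2(1+z)^2/\sigma$, with $C_2$ to be chosen, and let $c_2=\min\{1/(2C_2),c_1/3\}$. Suppose first that $1+z\le c_2\sigma$. Then $h\le(1+z)/2$. Every $y\in[z-h,z+h]$ satisfies $y\ge-1$ and $(1+z)/2\le2+y\le3(1+z)\le c_1\sigma$. Moving from $z$ to $z\pm h$ changes $\log\bar\Phi$ by at least $cC_2(1+z)^3/\sigma$. For large $C_2$ this exceeds the error in (5), so
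$$
\mathbb P(X>x(z-h))>\bar\Phi(z)>\mathbb P(X>x(z+h)).
$$
Thus $x(z-h)\le q\le x(z+h)$, and the lemma follows in this case.

Suppose instead that $\sigma<(1+z)/c_2$. The definition of a quantile and the Chernoff bound at $t=\pm\frac12$ give
$$
e^{-C(1+z^2)}\le\bar\Phi(z)\le\mathbb P(|X|\ge|q|)\le2e^{C\sigma^2-|q|/2}.
$$
Hence both $|q|$ and $\sigma z$ are at most $C(1+z^2)$. ∎

**Lemma B.2.** *Let $p\sim\operatorname{Dirichlet}(\psi)$, $M=\sum_i\psi_i>0$, and $\bar p=\psi/M$. For every $f$ with values in $[0,H]$,*
$$
\Big|\rho(pf)-\bar pf+\frac{\kappa\,\sigma_{\bar p}(f)}{\sqrt M}\Big|\le\frac{CKH}{M}.
$$

*Proof.* By scaling, take $H=1$. Fix $z$, and let $q=\operatorname{VaR}_{\Phi(z)}(pf)\in[0,1]$. Put $b=q-\bar pf$, $\sigma=\sigma_{\bar p}(f)$, and $t^2=(1+z^2)/M$.

Write $p_i=Y_i/\sum_jY_j$ with independent $Y_i\sim\operatorname{Gamma}(\psi_i,1)$. The variable $T=\sum_i(f_i-q)Y_i$ has the same sign as $pf-q$. Its mean is $-Mb$, and its variance is $M(\sigma^2+b^2)\le M$. Thus $Mb$ is a $\Phi(z)$-quantile of $T-\mathbb ET$, and Lemma B.1 gives
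$$
\big|b-z\sqrt{(\sigma^2+b^2)/M}\big|\le Ct^2 .
$$
In particular $|b|\le\min\{1,t+Ct^2\}\le Ct$. Since $0\le\sqrt{\sigma^2+b^2}-\sigma\le|b|$, we obtain $|b-z\sigma/\sqrt M|\le Ct^2$. Now set $z=\Phi^{-1}(u)$ and integrate against $\mu(du)$. ∎

A family of functions is called a *chain* if it is totally ordered pointwise.

**Lemma B.3.** *Let $\mathcal F$ be a chain of functions $\mathcal S\to[-1,1]$, and let $\widehat P$ be the empirical distribution of $N$ independent draws from $P$. For $x\ge1$, with probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy*
$$
|(\widehat P-P)f|\le\frac{Pf^2}{28}+\frac{Cx}N,\qquad\widehat Pf^2\le3Pf^2+\frac{Cx}N .
$$

*Proof.* First consider a chain of functions with values in $[0,1]$, and add the zero function to it. Fix $\theta\in(0,1)$ and condition on the sample $\xi_1,\dots,\xi_N$. With independent uniform signs $\varepsilon_i$, put
$$
R_f=\sum_i\varepsilon_if(\xi_i),\qquad\tau_f=\sum_if(\xi_i)^2,\qquad Y=\sup_f\,(|R_f|-\theta\tau_f)\ge0 .
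$$
If $f\ge f'\ge0$, then $\sum_i(f-f')(\xi_i)^2\le\tau_f-\tau_{f'}$. Hence the vectors $(f(\xi_i))_i$ with $\tau_f\le T$ have covering numbers at most $1+T/\epsilon^2$. By (A1),
$$
\mathbb P\Big(\sup_{\tau_f\le T}|R_f|>C\sqrt T(1+v)\Big)\le2e^{-v^2}.
$$
If $Y>t$, then $\sup_{\tau_f\le2^jt}|R_f|>\theta2^{j-1}t$ for some integer $j\ge0$. For $t$ above a threshold depending only on $\theta$, this gives $\mathbb P(Y>t)\le\sum_{j\ge0}2\exp(-c\theta^22^jt)$. Therefore $\mathbb Ee^{2\beta Y}\le2$ for some $\beta>0$ depending only on $\theta$, whatever the sample.

Let
$$
\Xi=N\sup_f\big\{|(\widehat P-P)f|-\theta(\widehat P+P)f^2\big\}.
$$
By Jensen's inequality, replacing $P$ by the empirical distribution of an independent sample $(\xi_i')$ can only increase $\mathbb Ee^{\beta\Xi}$. Exchanging $\xi_i$ and $\xi'_i$ at random then inserts the signs $\varepsilon_i$ into the linear term and leaves the quadratic term unchanged. Let $Y'$ be the analogue of $Y$ for the second sample. The triangle and Cauchy–Schwarz inequalities give $\mathbb Ee^{\beta\Xi}\le\mathbb Ee^{\beta(Y+Y')}\le2$. So, with probability at least $1-e^{-x}/4$, all $f$ in the chain satisfy
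$$
|(\widehat P-P)f|\le\theta(\widehat P+P)f^2+\frac{x+\log8}{\beta N}. \tag{6}
$$

For a general chain $\mathcal F$, the families $\{f^+\}$, $\{f^-\}$, $\{(f^+)^2\}$, and $\{(f^-)^2\}$ are chains with values in $[0,1]$. Apply (6) to the last two with $\theta=\frac12$, add the results, and use $f^4\le f^2$. This gives the second assertion. Apply (6) to the first two with $\theta=\frac1{112}$, add the results, and substitute the second assertion. This gives the first. ∎

The next lemma is deterministic. For a kernel $Q$, define
$$
\Gamma_f(s,a)=\sum_{s'}Q_{s,a}(s')\big(f(s)-\gamma f(s')\big)^2 .
$$

**Lemma B.4.** *Let $V=\mathcal V(Q,r)$, $U=\mathcal V(Q,r+e)$, $W=\mathcal V(Q,r+g)$, and $\Delta=U-V$. Suppose that $\|\Delta\|\le H$ and that, for some number $w\ge0$ and all admissible pairs,*
$$
|g|\le\sqrt{w\,\Gamma_V},\qquad|e-g|\le Hw+\frac{\Gamma_\Delta}{28H}. \tag{7}
$$
*Then $\|W-V\|\le\sqrt{2H^3w}$ and $\|U-W\|\le14H^2w$.*

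*Proof.* The matrix $G^\pi=(I-\gamma Q^\pi)^{-1}$ is nonnegative and has row sums $H$. With products taken pointwise,
$$
\Gamma_f^\pi=2f\,(I-\gamma Q^\pi)f-f^2+\gamma^2Q^\pi f^2\le2f\,(I-\gamma Q^\pi)f-(I-\gamma Q^\pi)f^2 .
$$
Applying $G^\pi$ and dropping the term $-f^2$ gives
$$
G^\pi\Gamma_f^\pi\le2\|f\|\,G^\pi\big|(I-\gamma Q^\pi)f\big|. \tag{8}
$$
For every policy, $(I-\gamma Q^\pi)V\ge r^\pi\ge0$, so (8) yields $G^\pi\Gamma_V^\pi\le2H^2$. Put $\epsilon^2=Hw$. By the Cauchy–Schwarz inequality, $G^\pi|g^\pi|\le\sqrt2\,\epsilon H$ for every $\pi$. This proves the first assertion.

Let $\pi_U$ and $\pi_W$ be optimal policies for the rewards $r+e$ and $r+g$. Define
$$
R=\max_{\pi\in\{\pi_U,\pi_W\}}\big\|G^\pi|e^\pi-g^\pi|\big\|,\qquad D=\sqrt2\,\epsilon H+R .
$$
Optimality gives
$$
G^{\pi_W}(e-g)^{\pi_W}\le U-W\le G^{\pi_U}(e-g)^{\pi_U}.
$$
Hence $\|U-W\|\le R$ and $\|\Delta\|\le D$.

Fix $\pi\in\{\pi_U,\pi_W\}$. Then $G^\pi|e^\pi|\le D$. Let $b=(I-\gamma Q^\pi)V-r^\pi\ge0$. The vector $G^\pi r^\pi$ equals $U-G^\pi e^\pi$ if $\pi=\pi_U$, and $W-G^\pi g^\pi$ if $\pi=\pi_W$. In both cases $G^\pi b=V-G^\pi r^\pi\le2D$.

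Since $(I-\gamma Q^\pi)U\ge r^\pi+e^\pi$, we have $(I-\gamma Q^\pi)\Delta\ge-|e^\pi|-b$. If $y\ge-z$ and $z\ge0$, then $|y|\le y+2z$. Therefore
$$
G^\pi\big|(I-\gamma Q^\pi)\Delta\big|\le\Delta+2G^\pi(|e^\pi|+b)\le7D .
$$
By (8), $G^\pi\Gamma^\pi_\Delta\le14D\min\{D,H\}$. The second inequality in (7) now gives
$$
R\le\epsilon^2H+\frac{D\min\{D,H\}}{2H}. \tag{9}
$$
In particular $R\le\epsilon^2H+D/2$, so $D\le(2\sqrt2\,\epsilon+2\epsilon^2)H$. If $\epsilon>1$, then $R\le D\le5\epsilon^2H$. If $\epsilon\le1$, then $D\le5\epsilon H$, and (9) gives $R\le14\epsilon^2H$. ∎

We now reduce Theorems 1 and 4 to a few inequalities about the data. Let $Q$ be either $P$ (the *original centering*) or $\widetilde P$ (the *recentering*). Put $m'=m$ for the original centering and $m'=0$ for the recentering. Let $V=\mathcal V(Q,r)$, $U=V^{\psi,*}$, and $\Delta=U-V$. For a given pair $(s,a)$, we omit the subscripts on $N,\lambda,P,\widehat P,\widetilde P,Q,Z$ and write
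$$
F(s')=\Delta(s)-\gamma\Delta(s'),\qquad f_0(s')=(V(s')-QV)^2 .
$$
Thus $|F|\le2H$, $QF^2=\Gamma_\Delta(s,a)$, $0\le f_0\le H^2$, and $Qf_0=\sigma_Q(V)^2$.

**Lemma B.5.** *Suppose that for each admissible pair there is $x=x_{s,a}\ge1$ such that*
$$
|(\widehat P-P)F|\le\frac{PF^2}{56H}+\frac{CHx}N,\qquad\widehat PF^2\le3PF^2+\frac{CH^2x}N, \tag{10}
$$
$$
|(\widehat P-P)f_0|\le CH\sqrt{\frac{x\,Pf_0}N}+\frac{CH^2x}N, \tag{11}
$$
$$
\Big|(\widehat P-P)V-\frac{\sigma_P(V)Z}{\sqrt N}\Big|\le\frac{CHx}N,\qquad Z^2\le Cx. \tag{12}
$$
*Then $U$ is within distance $CH^2\max_{s,a}(x_{s,a}+K+m')/N_{s,a}$ of $W$ for the original centering, and of $\widetilde W$ for the recentering.*

*Proof.* Put $e(s,a)=\gamma(\rho_{s,a}(U)-Q_{s,a}U)$. The equation $U=\mathcal T^\psi U$ is the ordinary Bellman equation for the kernel $Q$ and the rewards $r+e$. Hence $U=\mathcal V(Q,r+e)$. Also $\|\Delta\|\le H$. It remains to verify (7).

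Fix a pair. Let $t^2=(x+K+m')/N$, $M=N+m_{s,a}$, and $\bar p=\psi_{s,a}/M$. For both choices of $Q$,
$$
\bar p-Q=\lambda(\widehat P-P)+(\widetilde P-Q),\qquad\|\widetilde P-Q\|_1\le2t^2,\qquad\lambda P\le Q\ \text{ entrywise}.
$$
Thus (10)–(12) imply
$$
|(\bar p-Q)F|\le\frac{QF^2}{56H}+CHt^2,\qquad\bar pF^2\le3QF^2+CH^2t^2, \tag{13}
$$
$$
|\bar pf_0-\sigma_Q(V)^2|\le CHt\,\sigma_Q(V)+CH^2t^2,\qquad
\Big|(\bar p-Q)V-\frac{\lambda\sigma_P(V)Z}{\sqrt N}\Big|\le CHt^2. \tag{14}
$$
Considering the cases $\sigma_Q(V)\ge Ht$ and $\sigma_Q(V)<Ht$ in the first part of (14), we get $|\sqrt{\bar pf_0}-\sigma_Q(V)|\le CHt$. By the second part,
$$
\big|\sigma_{\bar p}(V)-\sqrt{\bar pf_0}\big|\le|(\bar p-Q)V|\le\min\{H,\,CH(t+t^2)\}\le CHt .
$$
Since $\sigma_{\bar p}$ is a seminorm, $\gamma|\sigma_{\bar p}(U)-\sigma_{\bar p}(V)|\le\gamma\sigma_{\bar p}(\Delta)\le\sqrt{\bar pF^2}$. Combining these bounds with (13) and $|\kappa|/\sqrt M\le t$ gives
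$$
\frac{\gamma|\kappa|}{\sqrt M}\,|\sigma_{\bar p}(U)-\sigma_Q(V)|\le t\sqrt{3QF^2}+CHt^2\le\frac{QF^2}{56H}+CHt^2. \tag{15}
$$
Lemma B.2 holds for every vector in $[0,H]^{\mathcal S}$, so it applies to $U$. As $\gamma(\bar p-Q)\Delta=-(\bar p-Q)F$, it gives
$$
e=\gamma(\bar p-Q)V-(\bar p-Q)F-\frac{\gamma\kappa\,\sigma_{\bar p}(U)}{\sqrt M}+O(Ht^2).
$$
Let $g^\circ=\gamma N^{-1/2}\big(\lambda\sigma_P(V)Z-\kappa\sqrt\lambda\,\sigma_Q(V)\big)$. By (13)–(15),
$$
|e-g^\circ|\le CHt^2+\frac{\Gamma_\Delta}{28H}.
$$
Moreover, $\lambda\sigma_P(V)^2\le\lambda Pf_0\le\sigma_Q(V)^2$ and $\gamma^2\sigma_Q(V)^2\le\Gamma_V$. Hence $|g^\circ|\le Ct\sqrt{\Gamma_V}$.

For the recentering, $g^\circ=\widetilde g$. For the original centering, we likewise have $|g|\le Ct\sqrt{\Gamma_V}$. In that case $1-\sqrt\lambda\le1-\lambda\le\sqrt{m/N}\le t$, so $|g-g^\circ|\le CHt^2$. In both cases (7) holds with $w=C\max_{s,a}t^2$, and Lemma B.4 completes the proof. ∎

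**Proof of Theorem 1.** Under Assumption 1, the objects $Q$, $V$, and $f_0$ are deterministic for either centering. Take $x=\log(5d/\delta)$ and fix a pair $(s,a)$.

By Bernstein's inequality, (11) fails with probability at most $2e^{-x}$.

For (12), let $X=N(\widehat P-P)V/H$, with distribution function $J$. Let $\omega$ be an independent uniform variable on $(0,1)$, and set
$$
Z=\Phi^{-1}\big((1-\omega)J(X-)+\omega J(X)\big).
$$
Then $Z$ is standard normal, and the realized value of $X$ is a $\Phi(Z)$-quantile of its law. Using independent $\omega$'s makes the variables $Z_{s,a}$ independent, and they do not depend on $\delta$. Lemma B.1 gives
$$
\big|(\widehat P-P)V-\sigma_P(V)Z/\sqrt N\big|\le CH(1+Z^2)/N .
$$
Since $\mathbb P(Z^2>2x)\le2e^{-x}$, (12) fails with probability at most $2e^{-x}$.

For (10), let $u\in[0,H]$ and define an operator $\mathcal T_u$ by
$$
\mathcal T_uf(s)=u,\qquad\mathcal T_uf(s')=\mathcal T^\psi f(s')\quad\text{for }s'\ne s .
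$$
This is a monotone contraction that preserves $[0,H]^{\mathcal S}$. Its fixed point $U^u$ depends only on the data at states other than $s$. By uniqueness, $U^u=U$ when $u=U(s)$.

For $u'=u+b$ with $b\ge0$, we have $\mathcal T_{u'}(U^u+b)\le U^u+b$. Iterating this inequality gives $U^{u'}\le U^u+b$. It follows that
$$
F_u(s')=u-V(s)-\gamma\big(U^u(s')-V(s')\big)
$$
is nondecreasing in $u$ for every $s'$. Hence $\{F_u/(2H):u\in[0,H]\}$ is a chain with values in $[-1,1]$. It is independent of the data at $(s,a)$, and it contains $F/(2H)$. Apply Lemma B.3 conditionally on the data at the other states. This shows that (10) fails with probability at most $e^{-x}$.

By a union bound, (10)–(12) hold for all pairs with probability at least $1-5de^{-x}=1-\delta$. Lemma B.5 and $K\ge1$ give both parts of the theorem. ∎

### B.2 Proof of Theorem 2

**Part (a).** Make every state absorbing under every action. Give reward $1$ to state $1$ and reward $0$ to the others. The data are deterministic and all $\sigma_{s,a}$ vanish, so $W(1)=H$.

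At state $1$, the posterior probability of leaving is
$$
Y\sim\operatorname{Beta}\big(m-m/|\mathcal S|,\ n+m/|\mathcal S|\big).
$$
Let $y_1=-\operatorname{CVaR}_\alpha(-Y)$. Let $y_0$ be the $\operatorname{CVaR}_\alpha$ of the posterior probability of moving to state $1$ from another state. Then
$$
0\le y_0\le\frac{m}{|\mathcal S|(n+m)}\le\mathbb EY\le y_1 .
$$
For a function $u+b\,\mathbf 1\{s=1\}$ with $b>0$, the Bayesian risk Bellman equation reads
$$
u+b=1+\gamma\big(u+b(1-y_1)\big),\qquad u=\gamma(u+by_0).
$$
This system has a solution with $b=1/(1-\gamma+\gamma(y_0+y_1))>0$, and by uniqueness this solution is $V^{\psi,*}$. Consequently
$$
H-V^{\psi,*}(1)=\gamma Hy_1b\ge\frac{\gamma Hy_1}{1-\gamma+2\gamma y_1}\ge\frac H3\min\{\gamma Hy_1,1\}. \tag{16}
$$
We have $y_1\ge\mathbb EY\ge m/(2(n+m))$. The first parameter of $Y$ is at least $1$, so $Y$ stochastically dominates $\operatorname{Beta}(1,n+m)$. Thus also
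$$
y_1\ge\operatorname{VaR}_\alpha(Y)\ge1-e^{-L/(n+m)}.
$$
If $m>n$, the first bound gives $y_1\ge\frac14$. If $m\le n$, the two bounds give $y_1\ge\frac14\min\{\max(m,L)/n,1\}$. In both cases $y_1\ge\frac18\min\{(m+L)/n,1\}$. Substituting in (16) proves (a).

For the remaining parts we use the following MDP, with a parameter $q\in(0,1)$. State $0$ is absorbing with reward $0$. At every other state, each action has reward $1$, moves to state $0$ with probability $q$, and otherwise stays in place. Let $v=1/(1-\gamma+\gamma q)$. For $s\ne0$ we have $V^*(s)=v$ and
$$
W(s)=v+\gamma v^2\sqrt{\frac{q(1-q)}n}\,\Big(\max_aZ_{s,a}-\kappa\Big),\qquad H-v=\gamma qHv. \tag{17}
$$

**Part (b).** Let $L'=\log(d/\delta)$, and let $C_0$ be a large universal constant. If $L'\le C_0(m+L)$, the claim follows from (a).

Otherwise, for $C_0$ large enough, we have $\ell\le2L'$, $\kappa\le\sqrt{L'}/2$ by (1), and $\bar\Phi(\sqrt{L'})\ge8e^{-L'}$. There are at least $d/2$ pairs with $s\ne0$. Hence, with probability at least $1-e^{-4\delta}>\delta$, one of them has $Z_{s,a}\ge\sqrt{L'}$.

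Choose $q=L'/(64n)\le1/(64H)$, so that $v\ge64H/65$. At the state of such a pair, (17) gives
$$
W(s)-H\ge\gamma qv\big(4v\sqrt{1-q}-H\big)\ge\frac{qH^2}2=\frac{H^2L'}{128\,n}.
$$
Since $V^{\psi,*}\le H$ for every data set, this proves (b) for every coupling.

**Part (c).** Take two states, one action, and $q=1-\gamma$. By (17), $W(1)$ is normal with standard deviation $\tau$ satisfying $cH^{3/2}/\sqrt n\le\tau\le H^{3/2}/\sqrt n$.

The value $V^{\psi,*}(1)$ is a function of a single $\operatorname{Binomial}(n,q)$ count. By Chebyshev's inequality, with probability at least $\frac34$ it lies in a deterministic set of at most $4\sqrt{nq}+1\le5\sqrt{n/H}$ points. Any deterministic shift of $W(1)$ lies within distance $t$ of this set with probability at most $10t\sqrt{n/H}/(\tau\sqrt{2\pi})$. This is at most $\frac14$ when $t=cH^2/n$ and $c$ is small enough. ∎

### B.3 Proof of Theorem 4

We verify (10)–(12) for the original centering, simultaneously for all pairs and all counts $k\ge1$, with
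$$
x_k=|\mathcal S|+\log(dk/\delta).
$$
Fix a pair, and let $\widehat P_k$ be the empirical distribution of its first $k$ observations.

*The coupling.* The variables $Y_i=(V^*(\xi^i)-PV^*)/H$ are independent, centered, and bounded by $1$. Put $k_0=0$ and $k_j=2^{2^j}$ for $j\ge1$. Apply (A3) independently on each block $(k_{j-1},k_j]$ and for each pair. Write the resulting normal variables as $Y_i'=\sigma_{s,a}\zeta^i/H$. If $\sigma_{s,a}=0$, choose the $\zeta^i$ independently of everything else.

Let $D_j$ be the largest discrepancy between the partial sums within block $j$. The $D_j$ are independent, and $\mathbb Ee^{cD_j}\le k_j$. Hence $\mathbb Ee^{c(D_1+\dots+D_j)}\le k_1\cdots k_j\le k_j^2$. By Markov's inequality and $\sum_{j\ge1}1/k_j\le1$, with probability at least $1-e^{-t}$,
$$
c(D_1+\dots+D_j)\le3\log k_j+t\qquad\text{for all }j\ge1 .
$$
If $k$ lies in block $j$, then $k_j\le4k^2$. Taking $t=\log(2d/\delta)$ gives the first inequality in (12) for all pairs and all $k$, except on an event of probability at most $\delta/2$.

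The Gaussian tail bound, applied with failure probability $\delta/(8dk^2)$ for each pair and each $k$, gives the second inequality in (12) except on an event of probability at most $\delta/4$.

*Uniform concentration.* Let
$$
h_k^2=\sum_{s'}\Big(\sqrt{\widehat P_k(s')}-\sqrt{P(s')}\Big)^2\le\mathrm{KL}(\widehat P_k\|P).
$$
Apply (A2) with $t=k/2$, Markov's inequality, and the same union bound. Except on an event of probability at most $\delta/4$, we get $h_k^2\le Cx_k/k$ for all pairs and all $k$.

For every function $f$, the Cauchy–Schwarz and triangle inequalities give
$$
|(\widehat P_k-P)f|\le2h_k\sqrt{Pf^2}+h_k^2\|f\|,\qquad
\sqrt{\widehat P_kf^2}\le\sqrt{Pf^2}+h_k\|f\| .
$$
Taking $f=F$ yields (10). Taking $f=f_0$ and using $Pf_0^2\le H^2Pf_0$ yields (11).

The three exceptional events do not depend on the count vector, the prior, or $\mu$. Outside their union, Lemma B.5 therefore applies to all of these choices at once. Finally, $k\mapsto(x_k+K+m)/k$ is nonincreasing because $x_k\ge1$. The maximum in Lemma B.5 is thus attained at $k=n$, which gives the stated bound. ∎

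### B.4 Proof of Corollary 5

All counts tend to infinity in probability. By the strong law of large numbers and Lemma B.2, $\rho_{s,a}(V^*)\to P_{s,a}V^*$ in probability. Hence
$$
\|V^{\psi,*}-V^*\|\le H\|\mathcal T^\psi V^*-V^*\|\to0
$$
in probability. Since $\rho_{s,a}$ is 1-Lipschitz, also $\rho_{s,a}(V^{\psi,*})\to P_{s,a}V^*$. With probability tending to one, the maximum in the Bayesian risk Bellman equation is therefore attained only in $\mathcal A^*(s)$, for every $s$. On this event, $V^{\psi,*}$ equals the Bayesian risk value function of the MDP restricted to the action sets $\mathcal A^*(s)$.

Apply Theorem 4 to the restricted MDP. The remainder is $O_p(N^{-1}\log N)$. Every policy of this MDP has value $V^*$, so
$$
W-V^*=\max_{\pi\in\Pi^*}(I-\gamma P^\pi)^{-1}g^\pi .
$$
By Kolmogorov's maximal inequality, $Z_{s,a}$ differs by $o_p(1)$ from the same normalized sum taken at the deterministic count $\lfloor\bar n_{s,a}N\rfloor$. These normalized sums are independent standard normal variables. Slutsky's theorem and the continuous mapping theorem complete the proof. ∎
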